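\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\title{The Limits of Spectrum Monitoring in a Three-Tier Market with Unknown Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the Citizens Broadband Radio Service, Environmental Sensing Capability operators (ESCs) tell firms when they may transmit. Their false alarms ration a congestible band. We ask how much user surplus a regulator can guarantee by designing these false alarms when it knows the demand only up to a factor $R$. We use the Ghosh--Berry model of identical users and linear congestion, with any finite number of arbitrarily correlated ESCs assigned by the regulator. Unlicensed firms compete at price zero, and the smallest possible demand is at least an explicit threshold. Without license holders, we find the best guarantee exactly for every $R$; for $R\ge4$ it is a fraction $2/(3+\ln(R/4))$ of the optimal welfare. License holders that stay on their own bands cannot raise it above $2/\ln R$. However, if $d$ license holders each put a positive but limited share of their traffic on the unlicensed band, the best guarantee is $\Theta((\ln R)^{-2/(d+2)})$ as $R\to\infty$. Our design attains this order in every equilibrium of their pricing game, and a regulator who could observe the demand and dictate their prices could not improve the order.
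\end{abstract}

\section{Introduction}
The Citizens Broadband Radio Service (CBRS) shares one band among three tiers. Incumbents come first. When they are absent, commercial \emph{spectrum access firms} (SAs) may use the band, either under a license in the \emph{Priority Access} (PA) tier or without one in the \emph{General Authorized Access} (GAA) tier. An SA learns that the incumbents are absent from an \emph{Environmental Sensing Capability operator} (ESC). Since an ESC must protect the incumbents, its errors are false alarms: at times it keeps its clients off a band that is in fact free.

Ghosh and Berry \cite{GB}, building on \cite{GBA}, showed that differences between ESCs shape the competition among SAs. They study two SAs and two given ESCs. The reports are nested, so the worse ESC clears the band only when the better one does. Other correlations can have a very different effect. If two ESCs err at different times, their clients take turns, and an overcrowded band can become useful again without any payment by the users. However, the right amount of rationing depends on the demand, while a monitoring system is certified before the demand is known. Can one collection of ESCs work for many demand levels, with users moving by themselves to sparser reports as the band fills up? How much surplus can be guaranteed in this way? Does the licensed tier help?

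We answer these questions in a many-firm version of the model of \cite{GB}. Users are identical and congestion is linear. A regulator fixes the joint distribution of the reports of finitely many ESCs and assigns them to the SAs. It knows only that the mass of users lies in $[\Lambda_0,R\Lambda_0]$. The GAA tier is competitive and its prices are zero. There are $d$ PA tier SAs, which see the demand and set prices. As in \cite{GB,WB}, PA tier SA $i$ \emph{offloads} a fixed share $\alpha_i$ of its traffic to the unlicensed band.

The model belongs to the literature on price competition with congestion \cite{AO}, which has been applied to unlicensed spectrum in \cite{NZ} and to bundled service in \cite{WB}. Intermittent bands are studied in \cite{BH}, and the division of a band between tiers under random demand in \cite{SA}. These papers do not design the monitoring. Wang and Berry \cite[Theorem 6]{WB} find that with one license holder and several unlicensed competitors, bundling leaves profit and welfare unchanged. We find that it matters a great deal once the firms have different information.

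It is known that restricting access or information can help selfish users; see Daganzo \cite{Dag} on rationing roads and \cite{AMMO} on the informational Braess paradox. For unknown demand, \cite{CKS} studies tolls that are optimal at all demand levels, but tolls are a cost to the users. In \cite{GHKK} a principal observes the demand and signals it to users. Our regulator does not observe it, and our users do. The closest technical result is that the equilibrium cost is the derivative of the optimal Beckmann potential \cite{BMW} with respect to the demand \cite[Proposition 3.1]{CDS}. This is our starting point. We are not aware of earlier work that determines the guarantees below.

We first show that nested ESCs leave users no surplus at high demand. We then deduce a conservation law: at fixed prices, the integral of the user surplus over the logarithm of the demand is bounded by the same constant for every design (Section~\ref{sec:law}). The bound also holds with demand-dependent prices if there is no offloading.

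We next solve the market without a PA tier exactly, provided that the lowest demand suffices to load the band optimally (Section~\ref{sec:gaa}). Uniform rationing is optimal if and only if $R\le3$. For $R\ge4$ the best guarantee is a fraction $2/(3+\ln(R/4))$ of the optimal welfare, whereas uniform rationing gives less than $4/R$.

Finally, we show that license holders who offload can break the conservation law (Section~\ref{sec:pa}). Suppose that each offloads some traffic, but less per unit of bandwidth than it keeps on its own band, and that $\Lambda_0$ is at least an explicit constant. Then the best guarantee is of order exactly $(\ln R)^{-2/(d+2)}$. \emph{Under these conditions, as $R$ grows, even one profit-maximizing license holder improves the users' guarantee over that of every purely competitive market by an unbounded factor.} This result concerns rates: our construction uses many ESCs and its constant is very small.

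\section{System Model}\label{sec:model}
We choose units in which the total bandwidth $W$ and the users' valuation $v$ both equal $1$. Thus user masses are measured in units of $vW$ and surplus in units of $v^2W$. All probabilities are conditional on the incumbents being absent, which only rescales payoffs and prices.

\subsection{SAs}
There are $d\ge0$ PA tier SAs. SA $i$ has a licensed band of width $L_i>0$, and the unlicensed band has width $w=1-\sum_iL_i>0$. SA $i$ serves its users on the unlicensed band with an exogenous probability $\alpha_i\in[0,1]$ and otherwise on its own band. It charges $p_i$, attracts a mass $\lambda_i$ of users, and earns $p_i\lambda_i$. A price of $1$ or more attracts nobody, so we take $p_i\in[0,1]$.

GAA tier SAs use only the unlicensed band. We assume that every ESC serving this tier has at least two clients and that they charge zero. As in \cite{GB}, this is the outcome of price competition between SAs with the same information. None of them can gain by raising its price, whatever the PA tier does.

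\subsection{ESCs}
Let $\Omega$ be an atomless probability space. We identify an ESC with the event on which it clears the band, and assume this event has positive probability. A \emph{design} consists of events $B_1,\dots,B_d$ for the PA tier SAs and finitely many events $A_1,\dots,A_n$ for the GAA tier. Reports are free, and an SA uses only the ESC assigned to it. The events may be correlated in any way. For example, one accurate sensor network could produce all of them by adding false alarms.

\subsection{User's Subscription Model}
There is a mass $\Lambda>0$ of non-atomic users. Let $\mu_j$ be the mass served through $A_j$. The load per unit of unlicensed bandwidth is the random variable
\[
X=\frac1w\Big(\sum_i\alpha_i\lambda_i1_{B_i}+\sum_j\mu_j1_{A_j}\Big).
\]
A user served through $A_j$ has expected payoff $\E[1_{A_j}(1-X)]$. With $q_i=\Pr(B_i)$, a user of PA tier SA $i$ has expected payoff
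\begin{equation}\label{eq:pay}
(1-\alpha_i)q_i\Big(1-\frac{(1-\alpha_i)\lambda_i}{L_i}\Big)+\alpha_i\E[1_{B_i}(1-X)]-p_i .
\end{equation}
For nested events these are the payoffs in \cite{GB}. We call these $d+n$ options \emph{offers}. In a \emph{Wardrop equilibrium} there is a number $u\ge0$ such that every offer yields at most $u$, every used offer yields exactly $u$, and $u=0$ if some users stay out. The \emph{user surplus} is $U=\Lambda u$.

It helps to treat time and frequency alike. Identify the band with $[0,1]$, and let the \emph{profile} $f\in L^2(\Omega\times[0,1])$ of an offer be the load per unit of bandwidth caused by a unit mass of its users. The profile of $A_j$ is $1_{A_j}/w$ on the unlicensed band. The profile $f_i$ of SA $i$ is $\alpha_i1_{B_i}/w$ there and $(1-\alpha_i)1_{B_i}/L_i$ on its own band. Profiles vanish elsewhere. If $Z$ is the sum of the profiles weighted by their user masses, an offer with profile $f$ and price $p$ yields $\ip f{1-Z}-p$. The social welfare is
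\begin{equation}\label{eq:sw}
U+\sum_ip_i\lambda_i=\ip Z{1-Z}=\tfrac14-\|Z-\tfrac12\|^2 .
\end{equation}
A planner who is free to assign users to bands attains the optimal welfare $1/4$ whenever $\Lambda\ge1/2$.

\subsection{Multi-Stage Market Equilibrium}
The market has three stages.
\begin{enumerate}
\item The regulator chooses a design, knowing only that $\Lambda\in[\Lambda_0,R\Lambda_0]$.
\item The PA tier SAs observe $\Lambda$ and simultaneously choose prices, possibly at random.
\item The users reach a Wardrop equilibrium.
\end{enumerate}

\begin{definition}
The \emph{guarantee} of a design is the infimum of $4\,\E[U]$ over all $\Lambda\in[\Lambda_0,R\Lambda_0]$ and all pure or mixed Nash equilibria of the second stage. We write $\mathcal E(R)$ for the supremum of the guarantee over all designs.
\end{definition}
Thus $\mathcal E(R)$ is the fraction of the optimal welfare that can be secured for the users. All proofs are in the Appendix.

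\section{A Conservation Law}\label{sec:law}
\subsection{Third Stage Equilibrium}
The Wardrop conditions are the optimality conditions for minimizing the potential
\begin{equation}\label{eq:pot}
\tfrac12\|1-Z\|^2+\sum_ip_i\lambda_i
\end{equation}
over nonnegative masses of total at most $\Lambda$, with $u$ as the multiplier \cite{BMW}. The potential is convex in the masses and strictly convex in $Z$. Hence $Z$ is unique and continuous in $(\Lambda,p)$. So is $u$, which is the larger of $0$ and the best payoff on offer. We write $U(\Lambda,p)$ for the user surplus and
\[
\overline U(\Lambda)=\max_{p}U(\Lambda,p)
\]
for what the regulator could obtain if it observed $\Lambda$ and dictated the PA tier prices.

For offers priced at zero, the equilibrium is a projection. Let $K$ be a compact convex subset of a Hilbert space with $0\in K$. For a vector $T$ and $N>0$, let $Y=Y(T,N)$ be the point of $NK$ nearest to $T$, and put
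\[
h(T,N)=\tfrac12\|T-Y\|^2,\qquad u(T,N)=\max_{f\in K}\ip f{T-Y}.
\]
We record some standard facts.

\begin{lemma}\label{lem:proj}
\begin{enumerate}[label=(\roman*)]
\item A point $Y\in NK$ is the nearest one if and only if $N\ip f{T-Y}\le\ip Y{T-Y}$ for all $f\in K$. In that case $Nu(T,N)=\ip Y{T-Y}$.
\item For every vector $r$, $h(T,N)\ge\ip rT-\frac12\|r\|^2-N\max_{f\in K}\ip fr$.
\item The function $h$ is convex, $\partial h/\partial N=-u$, and $\nabla_Th$ is $1$-Lipschitz in $T$.
\end{enumerate}
\end{lemma}

Take $K$ to be the convex hull of $0$ and the GAA tier profiles, $T=1-\sum_i\lambda_if_i$, and $N=\Lambda-\sum_i\lambda_i$. If $N>0$, then by (i) the equilibrium load of the GAA tier is $Y(T,N)$, and $u=u(T,N)$. The next lemma lets us design convex sets instead of events.

\begin{lemma}\label{lem:finite}
Partition $\Omega$ into finitely many cells of positive probability. Let $K\subset L^2(\Omega)$ be a compact convex set of $[0,1]$-valued functions that are constant on cells, with $0\in K$. For every $\epsilon>0$ there are finitely many events $A_j$ such that, for all $N>0$ and all $T$ constant on cells, the point $\widehat Y$ of $N\operatorname{conv}\{0,1_{A_1},\dots,1_{A_n}\}$ nearest to $T$ satisfies $\|\widehat Y-Y(T,N)\|^2\le2N\epsilon\|T\|$.
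\end{lemma}

\subsection{Results}
Nested reports cannot protect users from high demand.

\begin{theorem}\label{thm:nested}
If $A_1,\dots,A_n$ are nested, then $\overline U(\Lambda)=0$ for all $\Lambda\ge d+1$.
\end{theorem}

In contrast, take $d=0$, $\Lambda=1$, and two complementary events of probability $1/2$. The users split evenly, $X=1/2$, and $U=1/4$. The users now receive the entire optimal welfare. However, the same design gives them nothing at $\Lambda=2$. The next theorem shows that some trade-off of this kind is unavoidable.

\begin{theorem}\label{thm:law}
Fix any design.
\begin{enumerate}[label=(\alph*)]
\item For every fixed price vector $p$,
\[
\int_0^\infty U(\Lambda,p)\,\frac{d\Lambda}{\Lambda}\le\frac12 .
\]
At zero prices, equality holds if and only if the constant $1$ is a nonnegative combination of the profiles.
\item If $\alpha_i=0$ for all $i$, then $\overline U(\Lambda)=U(\Lambda,0)$. Consequently $\mathcal E(R)\le2/\ln R$ for $R>1$.
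\end{enumerate}
\end{theorem}

For $d=0$, a single perfect ESC already gives equality in (a). \emph{At fixed prices, false alarms can move surplus from one demand level to another, but they cannot raise its integral above that of a perfectly monitored unlicensed band.} Part (b) says that this remains true when license holders adjust their prices, as long as they do not offload.

\section{All the SAs are in the GAA Tier}\label{sec:gaa}
We now take $d=0$. There is no second stage, and the user surplus equals the social welfare.

\begin{theorem}\label{thm:exact}
If $d=0$ and $\Lambda_0\ge1/2$, then
\[
\mathcal E(R)=
\begin{cases}
\dfrac{4R}{(1+R)^2}, & 1\le R\le3,\\[2ex]
\dfrac{R}{2(R-1)}, & 3\le R\le4,\\[2ex]
\dfrac{2}{3+\ln(R/4)}, & R\ge4 .
\end{cases}
\]
\end{theorem}

The first expression is the best guarantee of \emph{uniform rationing}, in which every ESC clears the band with the same probability $q$ and the reports are evenly staggered, so that $X=\min\{1,q\Lambda\}$. For $R>3$ one can do strictly better.

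The better designs divide time into two classes, and each ESC clears some fraction of each class. At low demand, users choose ESCs that clear the band often, but only at times of the first class. As the demand grows, these times become crowded. Users then move to ESCs that clear less often overall but reach into the second class. Two classes suffice for every $R$.

\section{PA Tier SAs Use the Unlicensed Band}\label{sec:pa}
Theorem~\ref{thm:law} leaves open the case in which license holders both offload and adjust their prices. Our findings are as follows.
\begin{itemize}[leftmargin=*]
\item A weaker conservation law still holds, with the surplus raised to the power $1+d/2$. It holds however the prices are chosen (Theorem~\ref{thm:upper}).
\item With positive but limited offloading, the resulting bound on the guarantee is tight up to a constant factor. No price regulation is needed to reach it (Theorem~\ref{thm:lower}).
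\end{itemize}

\subsection{Third Stage Equilibrium at Arbitrary Prices}
\begin{theorem}\label{thm:upper}
For every $d\ge1$ there is a constant $C_d$ such that, for all bandwidths, all $\alpha_i\in[0,1]$ and every design,
\[
\int_0^\infty\overline U(\Lambda)^{1+d/2}\,\frac{d\Lambda}{\Lambda}\le C_d .
\]
\end{theorem}

Intuitively, the GAA tier has a separate surplus budget for each vector of PA tier traffic, but nearby vectors have nearly the same budget. Delivering a surplus $U$ at one vector draws on the budgets within distance about $\sqrt U$. There is room for only about $U^{-d/2}$ such neighborhoods.

\subsection{Second Stage Equilibrium}
To use all of these budgets, the PA tier traffic must tour a $d$-dimensional region as the single parameter $\Lambda$ grows. The regulator does not see $\Lambda$, so the SAs must make this tour out of self-interest. We show that they can be led to do so when
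\begin{equation}\label{eq:limited}
0<\alpha_i<\frac{w}{w+L_i}\qquad(i=1,\dots,d).
\end{equation}
The upper bound says that $\alpha_i/w<(1-\alpha_i)/L_i$, i.e., that SA $i$ loads the unlicensed band more lightly than its own.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, assume \eqref{eq:limited}, and let $\Lambda_0\ge4\sum_i1/\alpha_i$. There is a constant $c>0$, depending only on $d$, the $L_i$ and the $\alpha_i$, such that for every $R\ge1$ some design has the following property. For every $\Lambda\in[\Lambda_0,R\Lambda_0]$, the second stage has a Nash equilibrium, possibly mixed, and every such equilibrium satisfies
\[
\E[U]\ge c\,(\ln2R)^{-2/(d+2)} .
\]
The same bound holds in every coarse correlated equilibrium.
\end{theorem}

The design gives the PA tier SAs disjoint events and uses the GAA tier to shape their demand curves. Each curve is made unit elastic on an interval, so that the SA is indifferent among a range of prices. This use of indifference is familiar from information design for a monopolist \cite{BBM}. We then add a small reward whose location moves with $\Lambda$. The rewards are coupled like the wheels of an odometer: the demand turns the first wheel, and each full turn of one wheel advances the next by a step. The users gain precisely when all the SAs collect their rewards. The main technical step is to show that one fixed set of ESCs produces these demand curves at all values of $\Lambda$.

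\subsection{First Stage Decision}
A design with guarantee $g$ has $\overline U\ge g/4$ on $[\Lambda_0,R\Lambda_0]$. Theorem~\ref{thm:upper} then gives $(g/4)^{1+d/2}\ln R\le C_d$. Together with Theorem~\ref{thm:lower}, this yields the following.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lower}, with $d$, the $L_i$ and the $\alpha_i$ fixed,
\[
\mathcal E(R)=\Theta\big((\ln R)^{-2/(d+2)}\big)\qquad\text{as }R\to\infty .
\]
\end{corollary}

With one license holder, as in \cite{GB}, the order is $(\ln R)^{-2/3}$. By Theorem~\ref{thm:law}, forbidding offloading reduces the guarantee to at most $2/\ln R$. So does fixing the license holder's price, even at zero. \emph{For large $R$, the users' guarantee is higher when the license holder maximizes its profit than when it must give its service away.}

\section{Numerical Evaluation}
Table~\ref{tab} evaluates the formula of Theorem~\ref{thm:exact}. When the demand is uncertain by a factor of $100$, the best designs still secure almost a third of the optimal welfare. This is about eight times what uniform rationing secures. Nested ESCs secure nothing in any column, by Theorem~\ref{thm:nested}.

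\begin{table}[h]
\centering
\caption{Guaranteed fraction of the optimal welfare for $d=0$ and $\Lambda_0\ge1/2$.}\label{tab}
\begin{tabular}{l|cccccc}
$R$ & 2 & 3 & 4 & 10 & 100 & 1000\\\hline
Uniform rationing & 0.889 & 0.750 & 0.640 & 0.331 & 0.039 & 0.004\\
$\mathcal E(R)$ & 0.889 & 0.750 & 0.667 & 0.511 & 0.322 & 0.235
\end{tabular}
\end{table}

We give no such numbers for Theorem~\ref{thm:lower}. Its constant is not optimized, and our proof shows an advantage over Table~\ref{tab} only for extremely large $R$.

\section{Conclusion}
We treated the false alarms of spectrum monitors as a design variable and asked how well they protect users against unknown demand. Without a PA tier the answer has a closed form. With limited offloading, its order is set by the number of license holders. It remains open how much a license holder can help at moderate $R$, and whether the upper bound in \eqref{eq:limited} is needed. Limits on the number of ESCs, positive ESC fees and free choice of ESC by the license holders are also outside our analysis.

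\appendices
\section{Proofs of Lemmas~\ref{lem:proj} and~\ref{lem:finite}}
\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Part (i) is the variational inequality for a projection. Part (ii) follows from $\frac12\|T-Y\|^2\ge\ip r{T-Y}-\frac12\|r\|^2$, and it is an equality at $r=T-Y$. Its right side is affine in $(T,N)$. So $h$ is convex with subgradient $(T-Y,-u)$. This subgradient is continuous because $Y(T,N)=NY(T/N,1)$, and hence it is the gradient. Finally, the identity minus a projection onto a convex set is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
For large $m$, there is a set $K'$ within Hausdorff distance $\epsilon$ of $K$ that is the convex hull of $0$ and finitely many nonzero functions $f$, constant on cells, with values in $\{0,1/m,\dots,1\}$. Split each cell into $m$ equally likely parts, indexed modulo $m$. For each $f$ and each residue $t$, let $A_{f,t}$ consist of the parts $t+1,\dots,t+mf$ of every cell, where $f$ is evaluated on that cell.

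The average of $1_{A_{f,t}}$ over $t$ is $f$, so $K'$ lies in the convex hull of $0$ and these indicators. Also $\ip{1_{A_{f,t}}}r=\ip fr$ whenever $r$ is constant on cells. By Lemma~\ref{lem:proj}(i), $\widehat Y$ is therefore the point of $NK'$ nearest to $T$. Each of $Y$ and $\widehat Y$ is within $N\epsilon$ of the other's convex set and within $\|T\|$ of $T$. Thus
\[
\ip{\widehat Y-Y}{T-Y}\le N\epsilon\|T\|,\qquad \ip{Y-\widehat Y}{T-\widehat Y}\le N\epsilon\|T\|.
\]
Adding these proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:nested}}
Suppose $u>0$, so that all users are served. The smallest used event $A_j$, if there is one, lies in all the other used ones. On it $X\ge\sum_j\mu_j/w$, so $\sum_j\mu_j<w\le1$. If $\lambda_i>0$, then $\lambda_i\|f_i\|^2<\ip{f_i}1=q_i$. The Cauchy--Schwarz inequality in the frequency variable gives $\|f_i\|^2\ge q_i$, so $\lambda_i<1$. Hence $\Lambda<d+1$.\qed

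\section{Proof of Theorem~\ref{thm:law}}
(a) Let $V(\Lambda)$ be the minimum of \eqref{eq:pot}. It is convex, continuous and nonnegative, and $V(0)=1/2$. As in \cite{CDS}, the negative of the multiplier $u$ is a subgradient of $V$. Hence $\int_0^\infty u\,d\Lambda=\frac12-V(\infty)\le\frac12$. At zero prices, $2V(\infty)$ is the squared distance from $1$ to the cone generated by the profiles. This cone is finitely generated and thus closed, which gives the equality case.

(b) Mark the equilibrium at zero prices with a superscript $0$, and suppose $u>u^0$ at some prices $p$. Then all users are served at $p$. If $\lambda_i>0$, then
\[
q_i(1-\lambda_i/L_i)\ge u>u^0\ge q_i(1-\lambda_i^0/L_i),
\]
so $\lambda_i<\lambda_i^0$. Let $m$ and $m^0$ be the total GAA tier masses, and $\Pi_j$ and $\Pi_j^0$ the payoffs through $A_j$. The Wardrop conditions give
\[
(m-m^0)(u-u^0)\le\sum_j(\mu_j-\mu_j^0)(\Pi_j-\Pi_j^0)=-w\,\E[(X-X^0)^2].
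\]
If $m>0$, then some $\Pi_j=u>\Pi_j^0$, so $X\ne X^0$ and $m<m^0$. Summing, $\Lambda=m+\sum_i\lambda_i<m^0+\sum_i\lambda_i^0\le\Lambda$, a contradiction. Thus $\overline U(\Lambda)=U(\Lambda,0)$. By (a), a guarantee $g$ satisfies $(g/4)\ln R\le1/2$.\qed

\section{Proof of Theorem~\ref{thm:exact}}
Let $\gamma$ denote the claimed value. Here $Z=X$, and we work in $L^2(\Omega)$. Put $\tau=\Lambda/\Lambda_0$, and write $X_\tau$, $U(\tau)$ and $h(\tau)=\frac12\|1-X_\tau\|^2$ for the equilibrium quantities.

\subsection{Upper Bound}
By Lemma~\ref{lem:proj}, $h'(\tau)=-U(\tau)/\tau$ and $U(\tau)=\ip{X_\tau}{1-X_\tau}$. Let $\kappa>0$. The load $\kappa X_1$ is feasible at $\tau=\kappa$, so
\begin{equation}\label{eq:up}
h(\kappa)\le\tfrac12\|1-\kappa X_1\|^2=\tfrac12-\kappa U(1)-\kappa(1-\kappa/2)\|X_1\|^2 .
\end{equation}
Lemma~\ref{lem:proj}(ii) with $r=\kappa(1-X_R)$ gives
\begin{equation}\label{eq:down}
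h(\tau)\ge\kappa(1-\tau/R)U(R)+\kappa(1-\kappa/2)\|1-X_R\|^2 .
\end{equation}

For $R\ge4$, take $\kappa=2$ and $\tau=R/2$. Subtracting \eqref{eq:down} from \eqref{eq:up} yields
\[
2U(1)+\int_2^{R/2}U(t)\,\frac{dt}t+U(R)\le\frac12 .
\]
For $3\le R\le4$, take $\kappa=\tau=2$ to get $2U(1)+(2-4/R)U(R)\le1/2$. In both cases $\min_{[1,R]}U\le\gamma/4$.

For $R\le3$, take $\kappa=\tau=(1+R)/2\le2$. Suppose $U(1)$ and $U(R)$ both exceed $\gamma/4=R/(4\kappa^2)$. By \eqref{eq:sw}, $X_1$ and $X_R$ are within $(R-1)/(2(R+1))$ of the constant $1/2$. Hence $\|X_1\|$ and $\|1-X_R\|$ are at least $1/(2\kappa)$. Now \eqref{eq:up} gives $h(\kappa)<1/8$ and \eqref{eq:down} gives $h(\kappa)\ge1/8$, a contradiction.

\subsection{Construction}
By Lemma~\ref{lem:finite}, it suffices to find a convex set $K$ as in that lemma for which $U(\tau)\ge\gamma/4$ on $[1,R]$. For $R\le3$, let $K$ consist of the constants between $0$ and $1/((1+R)\Lambda_0)\le1$. Then $X_\tau=\tau/(1+R)$ and $U(\tau)\ge\gamma/4$.

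Let $R>3$. We identify $(m,\sigma)\in\mathbb R^2$ with $m+\sigma G$, where $G$ is a two-valued random variable of mean $0$ and variance $1$, chosen below. This preserves inner products, and the constant $1$ is the point $(1,0)$. Define $P$, $P'$, $\sigma_0>0$ and $\tau_1$ by
\[
\begin{array}{llll}
P=P'=(\tfrac12,\sigma_0), & \|P\|^2=1-\gamma, & \tau_1=2, & \text{if }3<R\le4;\\[.5ex]
P=(\tfrac{3\gamma}4,\sigma_0),\quad P'=(1-\tfrac{3\gamma}4,\sigma_0), & \|P\|^2=\gamma/2, & \tau_1=R/2, & \text{if }R>4 .
\end{array}
\]
Then $\|1-P'\|=\|P\|$. The number $U_P=\ip P{1-P}=\ip{P'}{1-P'}$ equals $\gamma-1/2$ in the first case and $\gamma/4$ in the second. In both cases,
\begin{equation}\label{eq:P}
U_P\ge\frac\gamma4,\qquad \frac{U_P}2+\frac{\|P\|^2}4=\frac\gamma4,\qquad U_P+\frac{\|P\|^2}2=\frac R{\tau_1}U_P .
\end{equation}
Define a continuous path $X(\tau)=(m(\tau),\sigma(\tau))$ with three legs.
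\begin{enumerate}
\item On $[1,2]$, $X=\tau P/2$.
\item On $[2,\tau_1]$, $m=\frac{3\gamma}4+\frac\gamma2\ln\frac\tau2$ and $\sigma=(m-m^2-\gamma/4)^{1/2}$. This leg runs from $P$ to $P'$ and is omitted if $R\le4$.
\item On $[\tau_1,R]$, $X$ moves at constant velocity from $P'$ to $(1+P')/2$.
\end{enumerate}
The function $\ip X{1-X}$ equals $\gamma/4$ on the second leg. On the other legs it is concave, with endpoint values $U_P$ and $\gamma/4$ by \eqref{eq:P}. So it is at least $\gamma/4$ throughout.

Put $y(\tau)=X(\tau)/\tau=(a,b)$ and $k=(1-m)/\sigma>0$. Dots denote derivatives in $\tau$. We claim that $\ip{\dot y}{1-X}=0$, that is, $\dot b=k\dot a$. On the first leg $y$ is constant. On the second, $\|X\|^2=m-\gamma/4$, so $\tau\ip{\dot X}{1-X}=\tau\dot m/2=\gamma/4=\ip X{1-X}$. On the third, $1-X$ is parallel to $1-P'$, and $\ip X{1-P'}$ is proportional to $\tau$ by the last identity in \eqref{eq:P}.

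Next, $a$, $k$ and $\sigma/m$ are nonincreasing. This is clear on the first leg. On the second, $\tau\dot m=\gamma/2\le m$ gives $\dot a\le0$. Moreover $(\sigma/m)^2=g(m)$ and $k^{-2}=g(1-m)$, where $g(x)=1/x-1-\gamma/(4x^2)$ is decreasing for $x\ge\gamma/2$. On the third, $k$ is constant, $m$ increases and $\sigma$ decreases, so $b$ and hence $a$ decrease. Therefore, for all $t,\tau\in[1,R]$,
\[
\ip{y(t)-y(\tau)}{1-X(\tau)}=\sigma(\tau)\int_\tau^t\dot a(r)\,\big(k(\tau)-k(r)\big)\,dr\le0 .
\]
Let $K$ be the convex hull of $0$ and the points $y(t)/\Lambda_0$. By Lemma~\ref{lem:proj}(i), $X(\tau)$ is the point of $\tau\Lambda_0K$ nearest to $1$.

Finally, let $\chi$ be the value of $\sigma/m$ at $P$. Let $G$ equal $\chi$ with probability $1/(1+\chi^2)$, and $-1/\chi$ otherwise. The smaller value of $y$ is $a-b/\chi\ge0$. The larger value $a+\chi b$ is nonincreasing in $\tau$, and at $\tau=1$ it is $\|P\|^2/(2\ip P1)\le1/3$. Since $\Lambda_0\ge1/2$, the functions in $K$ take values in $[0,1]$.\qed

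\section{Proof of Theorem~\ref{thm:upper}}
Let $K$ be the convex hull of $0$ and the GAA tier profiles. For $y\in\mathbb R^d$, put
\[
T(y)=1-\sum_iy_i\frac{f_i}{\|f_i\|},\qquad
\Delta_\Lambda(y)=h(T(y),\Lambda/4)-h(T(y),\Lambda)=\int_{\Lambda/4}^\Lambda u(T(y),N)\,dN\ge0 .
\]
Take any prices for which $U>0$, and let $z_i=\lambda_i\|f_i\|$. By \eqref{eq:sw}, $U\le1/4$ and $\|Z\|\le1$. Profiles are nonnegative, so $|z|\le\|Z\|\le1$.

Suppose first that $\lambda_i\ge\Lambda/(2d)$ for some $i$. Then $\Lambda\|f_i\|\le2d$. Also $u\le\ip{f_i}1\le\|f_i\|$, so $U^{1+d/2}\le U\le\Lambda\|f_i\|$.

Otherwise $N=\Lambda-\sum_i\lambda_i\ge\Lambda/2$ and $u=u(T(z),N)$. By convexity $u(T,\cdot)$ is nonincreasing, so $\Delta_\Lambda(z)\ge\Lambda u/4=U/4$. Both terms of $\Delta_\Lambda$ are convex in $y$ with $d$-Lipschitz gradients. Hence
\[
\Delta_\Lambda(z+\xi)\ge U/4+\nabla\Delta_\Lambda(z)\cdot\xi-d|\xi|^2/2 .
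\]
The average of $\Delta_\Lambda$ over the ball of radius $\sqrt{U/(4d)}\le1$ about $z$ is thus at least $U/8$.

Combining the two cases, for a constant $C$ depending only on $d$,
\[
\overline U(\Lambda)^{1+d/2}\le\sum_i\Lambda\|f_i\|\,1_{\{\Lambda\|f_i\|\le2d\}}+C\int_{|y|\le2}\Delta_\Lambda(y)\,dy .
\]
Integrate against $d\Lambda/\Lambda$. The sum contributes $2d^2$. For each $|y|\le2$,
\[
\int_0^\infty\Delta_\Lambda(y)\,\frac{d\Lambda}\Lambda=\ln4\int_0^\infty u(T(y),N)\,dN\le\frac{\ln4}2\|T(y)\|^2\le(1+2\sqrt d)^2 .
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}}
We work in $L^2(\Omega)$. Partition $\Omega$ into cells $B_1,\dots,B_d,B_+,B_-$, each of probability $q=1/(d+2)$, and assign $B_i$ to SA $i$. Measure its traffic by $z_i=\alpha_i\lambda_i/w$. The first term of \eqref{eq:pay} is then
\[
\ell_i(z_i)=(1-\alpha_i)q\,(1-z_i/\bar z_i),\qquad \bar z_i=\frac{\alpha_iL_i}{(1-\alpha_i)w}.
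\]
By \eqref{eq:limited} we can fix $z^+$ with $\max_i\bar z_i<z^+<1$. Put
\[
Q=[0,z^+]^d,\qquad T(z)=1-\sum_iz_i1_{B_i},\qquad N_0=\frac{\Lambda_0}{2w}\ge2 .
\]
For $z\in Q$ we have $\sum_i\lambda_i\le\Lambda_0/4$. So we can write
\begin{equation}\label{eq:N}
N=\frac1w\Big(\Lambda-\sum_i\lambda_i\Big)=N_0e^s\qquad\text{with }s\in[0,\ln2R].
\end{equation}
The GAA tier's contribution to $X$ is the point of $N\operatorname{conv}\{0,1_{A_1},\dots,1_{A_n}\}$ nearest to $T(z)$.

Let $\Gamma=d\,2^d$ and $\beta=1/(72d\Gamma^2)$. A constant $\eta>0$, depending only on $d$ and $z^+$, will be fixed in Lemma~\ref{lem:real}. The functions defined next depend on $\eta$, but the bounds on them that we use to choose $\eta$ do not.

\subsection{Flat Revenue}
The function $P_i^0(t)=\ell_i(t)-2\alpha_i\eta t$ is affine and decreasing. Choose $c_i>0$ slightly below $\max_t tP_i^0(t)$, and put
\[
P_i(t)=\min\{P_i^0(t),c_i/t\},\qquad J_i=\{t:tP_i^0(t)\ge c_i\}\subset(0,\bar z_i),
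\]
with $P_i(0)=P_i^0(0)$. Then $tP_i(t)\le c_i$, with equality on the interval $J_i$. As $c_i$ approaches the maximum, $J_i$ shrinks to the point where the hyperbola is tangent to the line. So we can fix $c_i$ such that their slopes differ by at most $\alpha_i\eta$ on $J_i$. Define $\varphi_i$ by $\varphi_i(0)=0$ and
\begin{equation}\label{eq:phii}
P_i=\ell_i-\alpha_i\eta\varphi_i' .
\end{equation}
Then $\varphi_i'(0)=0$, and $\varphi_i'$ is continuous and piecewise smooth with slope in $[1,3]$. Let $\omega$ be one third of the length of the shortest $J_i$.

\subsection{The Moving Reward}
Let
\[
\delta=c_0(\ln2R)^{-1/(d+2)},\qquad M=\omega/\delta,
\]
where $c_0>0$ is a small constant chosen last. In particular we require $\delta\le1$ and $M\ge2\pi$. Define
\[
k(x)=\sum_{m\in\mathbb Z}\frac1{1+(x-mM)^2},\qquad S(x)=\int_0^xk(t)\,dt .
\]
The function $k$ is smooth and $M$-periodic, and its integral over a period is $\pi$. It satisfies $0<k\le1+\pi/M\le2$, $|k'|\le k$, and $k\ge1$ on $M\mathbb Z$. For $x\in\mathbb R^d$, put
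\[
\xi_1=x_1,\qquad \xi_j=x_j+S(\xi_{j-1})\quad(2\le j\le d),\qquad \Psi(x)=S(\xi_d).
\]
The chain rule gives
\begin{equation}\label{eq:D}
D_i:=\frac{\partial\Psi}{\partial x_i}=\prod_{j\ge i}k(\xi_j),\qquad 0<D_i\le\Gamma,\qquad\Big|\frac{\partial D_i}{\partial x_l}\Big|\le\Gamma D_i .
\end{equation}
For $(z,s)\in Q\times[0,\ln2R]$, we evaluate these functions at $x_1=z_1/\delta+\beta s$ and $x_j=z_j/\delta$ for $j\ge2$. Iterating the bound $S(x)\le\pi(x/M+1)$, valid for $x\ge0$, gives
\[
0\le\Psi\le2\pi(1+1/\omega)+(\pi\delta/\omega)^d\ln2R .
\]
Thus $0\le\delta^2\Psi\le1$ for small $c_0$, uniformly in $R$. This is the step that determines the exponent. Now define
\[
\varphi(z,s)=\sum_i\varphi_i(z_i)-\beta\delta^2\Psi,\qquad F=-\partial_s\varphi=\beta^2\delta^2D_1>0 .
\]
Below, $\nabla$ and $\partial_i$ refer to $z$. Note that $\partial_i\varphi=\varphi_i'(z_i)-\beta\delta D_i$.

\begin{lemma}\label{lem:breg}
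For two points $(z,s)$ and $(z',s')$ of $Q\times[0,\ln2R]$, let
\[
H=\varphi(z',s')-\varphi(z,s)-\nabla\varphi(z,s)\cdot(z'-z)+F(z,s)(e^{s'-s}-1).
\]
The vector $\Phi=(\varphi,F,\nabla\varphi,z\cdot\nabla\varphi)$ satisfies $|\Phi|\le C$ and $|\Phi(z',s')-\Phi(z,s)|^2\le CH$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
By \eqref{eq:D} and the choice of $\beta$,
\begin{equation}\label{eq:F}
F\le1,\qquad|\partial_sF|\le F/2,\qquad|\partial_iF|\le\Gamma F/\delta\le1 .
\end{equation}
The Hessian of $\beta\delta^2\Psi$ in $z$ has norm at most $\beta d\Gamma^2\le1/2$. Hence $\varphi$ is $\frac12$-strongly convex in $z$. Also $\Phi$ is bounded, and Lipschitz in $z$, with constants depending only on $d$.

First hold $z$ fixed and move from $s$ to $s'$. Let $H_0$ be the value of $H$ when $z'=z$, and put
\[
I=\Big|\int_s^{s'}F(z,t)\,dt\Big|,\qquad\nu=\min\{1,|s'-s|\}.
\]
Since $F\le1$ and $0\le\delta^2\Psi\le1$, we have $I\le\nu$. Integration by parts gives
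\[
H_0=\int_s^{s'}(F-\partial_sF)(z,t)\,(e^{s'-t}-1)\,dt\ge\frac12\int F(z,t)\,|e^{s'-t}-1|\,dt,
\]
where the last integral is over the interval between $s$ and $s'$. Where $|t-s'|\ge\nu/2$, we have $|e^{s'-t}-1|\ge1-e^{-\nu/2}\ge\nu/3$. This part carries at least $I/3$ of the integral of $F$. Indeed, by \eqref{eq:F} the remaining interval of length $\nu/2$ carries at most $e^{1/4}$ times as much as the adjacent interval of the same length. Thus
\[
H_0\ge I\nu/18\ge I^2/18 .
\]

During this move, $\varphi$ changes by $I$ and $F$ by at most $I/2$. Since $\partial_s\partial_i\varphi=-\partial_iF$, the change in $\partial_i\varphi$ is at most $\Gamma I/\delta$. It is also at most $\beta\delta\Gamma\nu$, because $0<D_i\le\Gamma$ and $|\partial_sD_i|\le\Gamma$. Multiplying these two bounds shows that $g=\nabla\varphi(z,s')-\nabla\varphi(z,s)$ satisfies
\[
|g|^2\le d\beta\Gamma^2I\nu\le H_0/4 .
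\]
Hence $|\Phi(z,s')-\Phi(z,s)|^2\le CH_0$.

Finally, strong convexity of $\varphi(\cdot,s')$ gives
\[
H\ge H_0+\tfrac14|z'-z|^2+g\cdot(z'-z)\ge\tfrac12H_0+\tfrac18|z'-z|^2 .
\]
Since $\Phi$ is Lipschitz in $z$, the lemma follows.
\end{proof}

\subsection{The ESCs}
We now make $\eta\varphi$, up to an additive constant, the function $h$ of a convex set. The inequality we check is of the type used in smooth convex interpolation \cite{THG}.

\begin{lemma}\label{lem:real}
If $\eta$ is small enough in terms of $d$ and $z^+$, there is a set $K$ as in Lemma~\ref{lem:finite} with the following property. For all $(z,s)\in Q\times[0,\ln2R]$, the point $Y$ of $N_0e^sK$ nearest to $T=T(z)$ satisfies
\[
\ip{1_{B_i}}{T-Y}=-\eta\,\partial_i\varphi,\qquad\ip Y{T-Y}=\eta F .
\]
\end{lemma}

\begin{proof}
Define a function $\rho=\rho(z,s)$, with values $\rho_i$ on $B_i$ and $\rho_0\pm\sigma$ on $B_\pm$, by
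\begin{equation}\label{eq:rho}
q\rho_i=-\eta\,\partial_i\varphi,\qquad
\ip{T(z)}\rho=\tfrac{2q}5+2\eta\varphi+\eta F,\qquad
\|\rho\|^2=\tfrac{2q}5+2\eta\varphi .
\end{equation}
These equations determine, in turn, the $\rho_i$, then $\rho_0$, then $\sigma>0$. When $\eta\Phi=0$ the solution is $\rho_i=0$, $\rho_0=1/5$, $\sigma=2/5$. For small $\eta$, therefore, $\rho$ is well defined and is a smooth function of $\eta\Phi$ that depends only on $d$.

Put $Y(z,s)=T(z)-\rho(z,s)$. Its values are within $O(\eta)$ of $1-z_i$, $2/5$ and $6/5$, so they lie in $[0,2]$ for small $\eta$. Let $K$ be the convex hull of $0$ and all the functions $Y(z,s)/(N_0e^s)$. It is compact, and its members are $[0,1]$-valued because $N_0\ge2$. By \eqref{eq:rho}, $\ip Y\rho=\eta F>0$.

It remains to check that $Y$ is the nearest point. Let $Y'$, $T'$ and $\rho'$ be the values at another point $(z',s')$. Using \eqref{eq:rho},
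\begin{align*}
\ip{Y'}\rho&=\ip T\rho+\ip{T'-T}\rho-\tfrac12\|\rho\|^2-\tfrac12\|\rho'\|^2+\tfrac12\|\rho'-\rho\|^2\\
&=\eta F(z,s)\,e^{s'-s}-\eta H+\tfrac12\|\rho'-\rho\|^2 .
\end{align*}
By Lemma~\ref{lem:breg}, $\|\rho'-\rho\|^2\le C\eta^2H$ with $C$ depending only on $d$. For $\eta\le2/C$ we obtain $e^{s-s'}\ip{Y'}\rho\le\ip Y\rho$. This is the condition of Lemma~\ref{lem:proj}(i).
\end{proof}

Apply Lemma~\ref{lem:finite} to $K$, with $\epsilon$ so small that $\|\widehat Y-Y\|\le\delta^3$ on $Q\times[0,\ln2R]$. The resulting events $A_j$ complete the design.

\subsection{Third Stage Equilibrium}
From now on, positive constants $c$, $C$ and those in $O(\cdot)$ may depend on $d$, the $L_i$, the $\alpha_i$, and our choices of $z^+$, $\eta$ and $c_1,\dots,c_d$. They do not depend on $c_0$, $R$, $\Lambda_0$, $\Lambda$ or the prices.

Fix $\Lambda\in[\Lambda_0,R\Lambda_0]$. Given $z\in Q$, define $s$ by \eqref{eq:N} and let the remaining users be in equilibrium in the GAA tier. By Lemmas~\ref{lem:proj} and~\ref{lem:real}, $Nu=\eta F+O(\delta^3)$. Hence $u=O(\delta^2)$ and
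\begin{equation}\label{eq:U}
\Lambda u\ge wNu\ge c\,\delta^2D_1-C\delta^3 .
\end{equation}
Let $m_i(z)$ be the price at which the payoff \eqref{eq:pay} equals $u$. By Lemma~\ref{lem:real} and \eqref{eq:phii},
\begin{equation}\label{eq:m}
m_i(z)=P_i(z_i)+\alpha_i\eta\beta\,\delta D_i+O(\delta^2).
\end{equation}

Given prices $p$, minimize \eqref{eq:pot} under the additional constraint $z\in Q$. If $z_i=z^+$ at the minimizer, optimality requires $m_i(z)\ge p_i\ge0$. For small $c_0$ this is impossible, since $P_i(z^+)\le\ell_i(z^+)<0$. The additional constraint is thus slack, and by convexity the minimizer is a Wardrop equilibrium. In it,
\begin{equation}\label{eq:kkt}
p_i\ge m_i(z),\quad\text{with equality if }z_i>0 .
\end{equation}
Since $\alpha_i<1$, the load $Z$ on licensed band $i$ determines $\lambda_i$. So $z$ is unique and continuous in $p$. The second stage therefore has compact strategy sets and continuous payoffs, and by Glicksberg's theorem \cite{Gl} it has a mixed Nash equilibrium.

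\subsection{Second Stage Equilibrium}
We first show that, up to a constant factor, $k(\xi_j)$ depends only on $p_j$.

The function $P_j$ decreases on $[0,z^+]$ with slope bounded away from zero, and $P_j(z^+)<0$. Put $\zeta_j(p_j)=P_j^{-1}(\min\{p_j,P_j(0)\})$. By \eqref{eq:m} and \eqref{eq:kkt}, $\min\{p_j,P_j(0)\}=P_j(z_j)+O(\delta)$, whether or not $z_j=0$. Therefore
\begin{equation}\label{eq:zeta}
z_j=\zeta_j(p_j)+O(\delta).
\end{equation}

Next, as $z$ ranges over $Q$ with $\Lambda$ fixed, each $\xi_j-z_j/\delta$ varies by $O(1)$. For $j=1$ this holds because $s$ varies by at most $\ln(4/3)$. If it holds for $j$, then $\xi_j$ varies by at most $1/\delta+O(1)$, which is $O(1)$ periods of $k$. So $S(\xi_j)$ varies by $O(1)$, and the claim holds for $j+1$.

Hence there are numbers $\theta_j$, depending on $\Lambda$ but not on $p$, with $\xi_j=\zeta_j(p_j)/\delta+\theta_j+O(1)$. Define
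\[
G_i(p)=\prod_{j\ge i}k\big(\zeta_j(p_j)/\delta+\theta_j\big),\qquad G_{d+1}=1 .
\]
Since $|k'|\le k$, \eqref{eq:D} gives $cG_i\le D_i\le CG_i$ at all price vectors.

The revenue of SA $i$ is the constant $w/\alpha_i$ times $z_ip_i=z_im_i(z)$. By \eqref{eq:m}, at all price vectors,
\begin{equation}\label{eq:rev}
z_ip_i\le c_i+C\delta G_i(p)+C\delta^2 .
\end{equation}
The middle third of $J_i$ has length at least $\omega=\delta M$. It thus contains a point $z_i^*$ with $z_i^*/\delta+\theta_i\in M\mathbb Z$. Suppose SA $i$ deviates to $p_i^*=P_i(z_i^*)\in[0,1]$. Its factor in $G_i$ becomes at least $1$, while $G_{i+1}$ is unchanged. By \eqref{eq:zeta}, for small $c_0$ its traffic lies in $J_i$, whatever the other prices are. There $z_iP_i(z_i)=c_i$ and $z_i$ is bounded away from zero. So after the deviation,
\begin{equation}\label{eq:dev}
z_ip_i^*\ge c_i+c\,\delta G_{i+1}(p)-C\delta^2 .
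\end{equation}

In a Nash equilibrium, or more generally a coarse correlated equilibrium, this deviation does not raise the expected revenue. Comparing \eqref{eq:rev} and \eqref{eq:dev} gives
\[
\E[G_i]\ge c\,\E[G_{i+1}]-C\delta\qquad(i=1,\dots,d).
\]
Start from $G_{d+1}=1$ and work down to $i=1$. For small $c_0$, this shows that $\E[G_1]$, and hence $\E[D_1]$, is at least a positive constant. By \eqref{eq:U}, after decreasing $c_0$ once more,
\[
\E[U]\ge c\,\delta^2=c\,c_0^2\,(\ln2R)^{-2/(d+2)} .
\]
This proves the theorem.\qed

\end{document}
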